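\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\RMW}{\mathbb R_{\mathsf{MW}}}
\newcommand{\good}{\mathbf{good}}
\newcommand{\bad}{\mathbf{bad}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}

\title{On Finite Switching in Continuous-Time Markov Games\\ and Lipschitz O-minimal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact analysis of time-bounded reachability in continuous-time Markov decision processes rests on Miller's theorem: with finitely many actions, some optimal policy switches finitely often. We extend this theorem to zero-sum games with simultaneous moves. In a finite concurrent game with exit rates at most $\lambda$ and time bound $B$, both players have optimal strategies that are analytic, with constant supports, between at most $N(1+\lambda B)$ switch points. The constant $N$ depends only on the numbers of states and actions, but is not explicit.

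This follows from a general theorem on differential equations. Suppose a vector field is $L$-Lipschitz in the state and definable in an o-minimal expansion of the real field. Then, in time $T$, its solutions enter and leave a given definable set $O(1+LT)$ times, uniformly in parameters and initial values. The theorem also covers compact definable action sets and continuous definable time-varying rates.

Assume that the theory of the reals with restricted exponential and sine is decidable, a reported consequence of Schanuel's conjecture. We deduce that one can decide whether a time-homogeneous semialgebraic game has piecewise constant optimal strategies. Finally, we show that concurrent games simulate every bounded solution of a polynomial differential equation.
\end{abstract}

\section{Introduction}

A continuous-time Markov decision process (CTMDP) jumps between finitely many states at rates selected by a controller. In the \emph{time-bounded reachability problem}, the controller wants to reach a state $\good$ within $B$ time units, and we ask whether its optimal probability of success exceeds a threshold. The best action depends on the time that remains. An exact algorithm therefore needs a finite description of an optimal policy.

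For finitely many actions, Miller \cite{Miller} proved that some optimal policy has finitely many switch points. Rabe and Schewe \cite{RS} proved this for turn-based games. Majumdar, Salamati, and Soudjani \cite{MSS} turned Miller's theorem into a decision procedure, subject to Schanuel's conjecture. They identify switch points with sign changes of exponential polynomials, which they call \emph{non-tangential zeros}, and enumerate them in a theory of the reals. They point out that a function such as $t\sin(1/t)$ has a zero that is neither tangential nor non-tangential. Their closed forms exclude this behaviour because they are analytic.

The closed forms disappear when two players move simultaneously, or when rates are chosen from a continuum such as an ellipsoid. Measurable optimal strategies still exist \cite{Zachrisson,Pliska}, and the value still solves a Lipschitz differential equation. However, the pieces of this equation have singularities. For instance, the matrix game $\mathrm{diag}(u,v)$ with $u,v>0$ has value $uv/(u+v)$, which has no differentiable extension to the origin. Such points cannot be dismissed as exceptional, since at the deadline all values other than that of $\good$ are zero. We know of no earlier result that excludes infinitely many switches, even in a single game with two actions per player.

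In this paper we show that finite switching needs neither closed forms nor analyticity. It is enough that the equation is Lipschitz and definable in an o-minimal structure. For example, it may be given by a first-order formula involving polynomials and the real exponential function. Throughout, \emph{definable} refers to an arbitrary fixed o-minimal expansion of the real field.

\begin{theorem}[Main Result]\label{th:ode}
Let $F:\R^m\times\R\times\R^n\to\R^n$ and $S\subseteq\R^m\times\R\times\R^n$ be definable. There is a number $N$ with the following property. Let $p\in\R^m$, let $I$ be a bounded open interval, and suppose that $F(p,t,\cdot)$ is $L$-Lipschitz for all $t\in I$. Then for every $C^1$ solution $x:I\to\R^n$ of $x'=F(p,t,x)$, the set
\[
\{t\in I\mid (p,t,x(t))\in S\}
\]
has at most $N(1+L|I|)$ boundary points in $I$.
\end{theorem}

In particular, a definable function evaluated along a solution changes sign finitely often, and each of its isolated zeros is tangential or non-tangential. The solution itself need not be definable.

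The proof has three ingredients. First, we regard a sequence of solutions with more and more crossings as a single germ, and take a maximal differential field $H$ of non-oscillating germs. Second, one step of Picard iteration, started at a suitable time, improves every approximation of the solution from $H$. Third, we take a set of least dimension, definable over $H$, that is closer to the solution than all these approximations. Solving the equation along that set would enlarge $H$, unless the solution already lies in $H$.

The closest earlier results are Sussmann's switching bounds for piecewise analytic vector fields \cite{Sussmann}, their uniform versions by Shen \cite{Shen10,Shen14}, and the non-Zeno theorems of \cite{CPS,PS}. They concern fields assembled from affine or analytic maps, and so do not cover singular pieces like the one above. For polynomial fields, explicit bounds are due to Novikov and Yakovenko \cite{NY}. Over o-minimal structures, scalar and triangular equations are handled by the Pfaffian theory of Khovanskii and Speissegger \cite{Khovanskii,Speissegger}, and certain planar systems are treated in \cite{LSS,LMS}. The recent preprints \cite{Grad1,Grad2} study non-oscillation for gradient trajectories. Theorem~\ref{th:ode} allows any dimension and any feedback between the coordinates.

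Our proof borrows several ideas. Adjoining integrals to a Hardy field is classical \cite{Rosenlicht}, and Hardy fields over an o-minimal structure appear in \cite{DMM}. Maximal Hardy fields are studied in \cite{Boshernitzan,ADH}. The choice of a set of least dimension is modelled on Kaplansky's choice of a polynomial of least degree for a pseudo-Cauchy sequence \cite{Kaplansky}.

For the games defined in Section~\ref{sec:games}, the consequences are as follows. Here $\RMW$ denotes the real field with $\exp$, $\sin$, and $\cos$ restricted to a bounded interval.

\begin{theorem}\label{th:games}
(1)~A finite concurrent game with exit rates at most $\lambda$ and time bound $B$ has optimal strategies that are analytic, with constant supports, between at most $N(1+\lambda B)$ switch points. Here $N$ depends only on the numbers of states and actions. For each finite $r$, every definable family of games has a bound of the same form for piecewise $C^r$ optimal strategies.

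(2)~Assume that the theory of $\RMW$ is decidable. For a time-homogeneous game that is semialgebraic over $\mathbb Q$, it is decidable whether both players have piecewise constant optimal strategies. When they do, time-bounded reachability can be decided as well.

(3)~The existence of a non-tangential zero for a solution of a polynomial differential equation, on a bounded interval and with a given bound on the solution, reduces to deciding whether optimal play must switch at a given state of a finite concurrent game.
\end{theorem}

Our proof gives no explicit value of $N$. We do not remove Schanuel's conjecture from \cite{MSS}, and we do not decide time-bounded reachability for all concurrent games.

\section{Continuous-Time Markov Games}\label{sec:games}

The variable $t\in[0,B]$ denotes the time that remains.

\begin{definition}\label{def:game}
A \emph{game} has states $1,\dots,n$, an absorbing state $\good$, and a time bound $B>0$. Each state $s\le n$ has non-empty compact action sets $\mathcal D_s$ and $\mathcal E_s$ in a Euclidean space, for the players Max and Min. It also has a continuous rate function
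\[
q_s:[0,B]\times\mathcal D_s\times\mathcal E_s\to\R^{n+1}.
\]
The entries of $q_s(t,a,b)$ sum to zero, and those other than the $s$-th are non-negative. The sum of the latter is the \emph{exit rate}. We require the minimax condition: for all $W\in\R^{n+1}$,
\begin{equation}\label{eq:minimax}
F_s(t,W):=\max_{a\in\mathcal D_s}\min_{b\in\mathcal E_s}q_s(t,a,b)\cdot W
=\min_{b\in\mathcal E_s}\max_{a\in\mathcal D_s}q_s(t,a,b)\cdot W .
\end{equation}
The game is \emph{time-homogeneous} if the rates do not depend on $t$.
\end{definition}

The minimax condition holds in the usual models.
\begin{itemize}
\item In a CTMDP, every $\mathcal E_s$ is a singleton. In a turn-based game, one of $\mathcal D_s,\mathcal E_s$ is a singleton at each state.
\item In a \emph{finite concurrent game}, each pair of actions from two finite sets determines constant rates. We take $\mathcal D_s,\mathcal E_s$ to be the simplices of mixed actions and extend the rates bilinearly. Then \eqref{eq:minimax} is von Neumann's theorem.
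\item In a robust CTMDP, Max has finitely many actions, and for each of them Min independently picks the rates from a compact uncertainty set.
\end{itemize}

A \emph{strategy} of Max is a measurable map $\alpha:[0,B]\to\prod_s\mathcal D_s$, and a strategy $\beta$ of Min is defined likewise. These are the timed positional policies of \cite{MSS}. Let $P_s^{\alpha,\beta}$ be the probability of reaching $\good$ from $s$ within time $B$, and put $\val(s)=\sup_\alpha\inf_\beta P_s^{\alpha,\beta}$. A strategy of either player is \emph{optimal} if it guarantees $\val(s)$ from every state $s$. It is \emph{piecewise constant} if it is constant between finitely many time points.

\begin{problem}\label{pr:reach}
Given a game and rational thresholds $\rho_1,\dots,\rho_n$, decide whether $\val(s)>\rho_s$ for all $s\le n$.
\end{problem}

\begin{problem}\label{pr:finite}
Given a game, decide whether both players have piecewise constant optimal strategies.
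\end{problem}

Put $F_{\good}=0$. If exit rates are at most $\lambda$, then $F$ is continuous, and it is $2\lambda\sqrt n$-Lipschitz in $W$. Hence
\begin{equation}\label{eq:value}
W_t'=F(t,W_t),\qquad W_0=\mathbf 1_{\good}
\end{equation}
has a unique solution on $[0,B]$, and this solution is $C^1$. The next characterization is standard \cite{Zachrisson,Miller,Pliska}. We recall its proof.

\begin{proposition}\label{prop:verify}
We have $\val=W_B$. A strategy $\alpha$ is optimal if and only if, for all $s$ and almost all $t$, the action $\alpha_t(s)$ attains the outer maximum in \eqref{eq:minimax} at $W=W_t$. The same holds for Min with the outer minimum.
\end{proposition}

\begin{proof}
Let $Q_t$ be the generator determined by $(\alpha,\beta)$. Then $P^{\alpha,\beta}=V_B$, where $V'_t=Q_tV_t$ and $V_0=W_0$. With $g_t=F(t,W_t)-Q_tW_t$, we have
\[
W_B-V_B=\int_0^B U(B,t)\,g_t\,dt,
\]
where the propagator $U(B,t)$ is a stochastic matrix with positive diagonal. If $\alpha$ satisfies the condition, then $g_t\le0$ almost everywhere for every $\beta$, so $\alpha$ guarantees $W_B$. The same argument for Min gives $\val=W_B$.

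For an arbitrary $\alpha$, choose $\beta_t(s)$ measurably to minimize $q_s(t,\alpha_t(s),b)\cdot W_t$. Then $g_t\ge0$, and $g_t(s)>0$ whenever $\alpha_t(s)$ does not attain the maximum. If this happens on a set of positive measure, then $V_B(s)<W_B(s)$.
\end{proof}

We call a choice of actions for both players at all states a \emph{profile}. It is a \emph{saddle profile} at $(t,W)$ if it attains all outer maxima and minima in \eqref{eq:minimax}.

\section{Finite Switching and Conditional Decidability}

\subsection{O-minimality and its Implications}

An expansion of the real field is \emph{o-minimal} if every subset of $\R$ that is first-order definable with parameters is a finite union of points and intervals. Examples are the real field, whose definable sets are the semialgebraic sets, and the real exponential field \cite{Wilkie}. A family of games with a fixed state set is \emph{definable} if it is indexed by a definable set of parameters $p$, and its time bounds, action sets, and rate functions are definable jointly with $p$.

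All norms are Euclidean. We use the following facts. The first four can be found in \cite{vdD}.

\begin{description}
\item[(O1)] The fibres of a definable subset of $\R^m\times\R$ over $\R^m$ are unions of boundedly many points and intervals.
\item[(O2)] A definable family of non-empty sets has a definable choice function.
\item[(O3)] Given $r\ge1$ and finitely many definable subsets of $\R^m$ and maps on $\R^m$, there is a finite partition of $\R^m$ into definable $C^r$ cells compatible with the sets. On each cell, each map agrees with a definable $C^r$ map on an open neighbourhood of the cell. Some coordinate projection sends each cell $C^r$-diffeomorphically onto an open set. In the semialgebraic case, $C^r$ can be replaced by analytic.
\item[(O4)] Dimension is preserved by definable bijections and is definable in families. The boundary of a definable subset of $\R^k$ has dimension less than $k$.
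\item[(O5)] Let $A\subseteq\R^m\times\R^n$ be definable and let $k\le n$. There are a constant $C$ and finitely many definable maps $\Phi_j:\R^m\times\R^k\to\R^{n-k}$ and orthogonal matrices $O_j$ with two properties. Every $\Phi_j(b,\cdot)$ is $C$-Lipschitz. Every fibre $A_b$ of dimension at most $k$ is contained in $\bigcup_j O_j(\operatorname{graph}\Phi_j(b,\cdot))$.
\end{description}

Fact (O5) follows from the L-regular decomposition with parameters of Kurdyka and Parusi\'nski \cite{KP}. It partitions $A$ into finitely many definable families. After a fixed orthogonal change of coordinates, the fibres of each family are graphs of uniformly Lipschitz maps over subsets of a coordinate subspace of their own dimension. A Lipschitz graph over fewer than $k$ coordinates is also one over $k$ coordinates. Each component $f$, with Lipschitz constant $C_0$, extends definably to $\R^k$ by $\xi\mapsto\inf_\eta(f(\eta)+C_0|\xi-\eta|)$.

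\subsection{Windows and Tame Germs}\label{sec:germs}

We begin the proof of Theorem~\ref{th:ode}. Cut $I$ into at most $1+L|I|$ equal intervals, each of a length $\ell$ with $L\ell\le1$. Rescale each to $(0,1)$, and treat the offset and the scale as two further parameters. It therefore suffices to find a uniform bound when $I=(0,1)$ and $L=1$.

Suppose there is no such bound. Then for each $i\in\mathbb N$ there are a parameter $p_i$ for which $F(p_i,t,\cdot)$ is $1$-Lipschitz, a solution $x_i$ on $(0,1)$, and a set $Z_i\subset(0,1)$ of exactly $i$ boundary points of $\{t\mid(p_i,t,x_i(t))\in S\}$. Put
\[
\Omega=\mathbb N\times(0,1),\qquad Z=\{(i,t)\mid t\in Z_i\}.
\]
We view $p$ and $x$ as functions on $\Omega$. For $E\subseteq\Omega$, we write $E_i$ for its fibre over $i$.

Call $E$ \emph{thin} if $\sup_i\#(E_i\cap Z_i)<\infty$. The thin sets form a proper ideal, so there is an ultrafilter $\U$ on $\Omega$ that contains no thin set. Fix one. The complement of $Z$ is thin, so $Z\in\U$.

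\begin{definition}
A \emph{window} is a member of $\U$ whose fibres are open intervals, possibly empty. A property holds \emph{eventually} if it holds at every point of some window.
\end{definition}

The intersection of two windows is a window, and every window meets $Z$.

\begin{lemma}\label{lem:window}
(a) If the fibres of $E\in\U$ are unions of boundedly many points and intervals, then $E$ contains a window.

(b) For every window $J$ and real $\ell>0$, there is a window $J'$ such that each $J'_i$ has length at most $\ell$ and has its closure in $J_i$.
\end{lemma}

\begin{proof}
(a) Write $E$ as a finite union of sets with connected or empty fibres. One of them lies in $\U$. Remove the endpoints of its fibres, which form a thin set.

(b) The fibrewise convex hull of $J\cap Z$ lies in $\U$. Its fibres are compact subsets of those of $J$, because each $Z_i$ is finite. Cut it along a fixed grid of mesh $\ell$, select a piece that lies in $\U$, and apply (a).
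\end{proof}

A \emph{germ} is a real function on a window, up to eventual equality. Continuity, derivatives, and integrals refer to the variable $t$. A \emph{constant germ} is one that is constant on each fibre, such as a coordinate of $p$. A finite tuple $h$ of germs is \emph{tame} if, for every definable set $A$, either eventually $h\in A$ or eventually $h\notin A$.

Our goal is to show that $(p,t,x)$ is tame. Membership in $S$ is then constant on a window. This is impossible, since the window has open fibres and meets $Z$.

\begin{definition}
A \emph{Hardy field} is a set $H$ of germs that contains $t$ and all constant germs and satisfies the following conditions. Every finite tuple from $H$ is tame. The set $H$ is closed under definable functions. Every $h\in H$ is eventually $C^1$, with $h'\in H$.
\end{definition}

For a set $X$ of germs, let $\langle X\rangle$ be the set of germs $f(h)$, where $f$ is definable and $h$ is a tuple from $X$.

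\begin{lemma}\label{lem:generate}
Suppose that $X$ contains $t$ and the constant germs, that all finite tuples from $X$ are tame, and that each member of $X$ is eventually $C^1$ with derivative in $\langle X\rangle$. Then $\langle X\rangle$ is a Hardy field.
\end{lemma}

\begin{proof}
A definable function of a tame tuple is tame, so only the last condition needs proof. Apply (O3) to $f$. A tame tuple $h$ eventually stays in one cell. There $f$ agrees with a definable $C^1$ map $\tilde f$ on an open set. Hence $f(h)'=D\tilde f(h)\,h'\in\langle X\rangle$.
\end{proof}

The same use of (O3) shows that a definable function of a tame, eventually continuous tuple is eventually continuous.

By (O1) and Lemma~\ref{lem:window}(a), the germ $t$ and the constant germs satisfy the hypotheses of Lemma~\ref{lem:generate}. So a Hardy field exists. The union of a chain of Hardy fields is a Hardy field. By Zorn's lemma, we can fix a \emph{maximal} Hardy field $H$.

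Interpret a definable set $A$ in $H$ as the set of tuples that eventually lie in $A$. This respects Boolean operations by tameness, and projections by (O2). Thus a first-order statement about a tuple $h$ holds in $H$ if and only if it eventually holds of the real values of $h$. In particular, $H$ is an ordered field, and it is an elementary extension of our o-minimal structure.

An \emph{$H$-definable} set is a fibre $A_h$, where $A$ is definable and $h$ is a tuple from $H$. At a point $\omega$ of a window it gives a real set $A_{h(\omega)}$. For any tuple $z$ of germs, we read $z\in A_h$ and $\dist(z,A_h)$ pointwise in this way. We call $z$ \emph{tame over $H$} if $(h,z)$ is tame for every tuple $h$ from $H$.

\begin{lemma}\label{lem:adjoin}
(a) Suppose that $z$ is tame over $H$ and eventually $C^1$, and that $z'=f(h,z)$ for a definable $f$ and a tuple $h$ from $H$. Then the coordinates of $z$ lie in $H$.

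(b) If a germ $y$ is eventually $C^1$ and $y'\in H$, then $y\in H$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:generate} and maximality.

For (b), let $h\in H$. On some window, $(y-h)'$ has constant sign. Within that window, each of the sets $\{y<h\}$, $\{y=h\}$, $\{y>h\}$ has connected or empty fibres. One of them lies in $\U$, and so contains a window. Thus $y-h$ eventually has constant sign. Every $H$-definable subset of $H$ is a finite union of points and intervals with endpoints in $H\cup\{\pm\infty\}$, and this description eventually holds pointwise. Hence $y$ is tame over $H$, and (a) applies.
\end{proof}

The next lemma supplies a starting time from which integration contracts. The estimate is pointwise, which matters because the function may be far smaller at some times than at others.

\begin{lemma}\label{lem:base}
Let $w$ be an eventually $C^1$ tuple of germs. Suppose that eventually $|w'-e|\le K|w|$, where $e$ is a tame tuple and $K>0$ is real. For every real $\varepsilon>0$ there are a window $J$ and points $a_i\in\overline{J_i}$, for the non-empty fibres, such that
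\[
\Bigl|\int_{a_i}^t|w(i,s)|\,ds\Bigr|\le\varepsilon\,|w(i,t)|\qquad\text{for all }t\in\overline{J_i}.
\]
The closures $\overline{J_i}$ can be taken inside any prescribed window.
\end{lemma}

\begin{proof}
Finitely many cones $\{v\mid |v|\le2\,\nu\cdot v\}$, with $\nu$ a unit vector, cover the whole space. Since $e$ is tame, it eventually lies in one of them. Therefore, eventually,
\begin{equation}\label{eq:cone}
|w'|\le|e|+K|w|\le 2\,\nu\cdot e+K|w|\le 2\,\nu\cdot w'+3K|w|.
\end{equation}
By Lemma~\ref{lem:window}(b), choose $J$ so that $w$ is $C^1$ and \eqref{eq:cone} holds on each compact interval $\overline{J_i}$, and so that these intervals have length at most $\ell=\min(\varepsilon/10,\,1/(6K))$. Let $a=a_i$ minimize $|w|$ on $\overline{J_i}$.

Fix $t\in\overline{J_i}$. Let $T$ be the interval between $a$ and $t$, and let $M=\max_T|w|$. Integrating \eqref{eq:cone} and using $|w(a)|\le|w(t)|$, we get
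\[
M\le|w(t)|+\int_T|w'|\le|w(t)|+2\bigl(|w(t)|+|w(a)|\bigr)+3K\ell M\le5|w(t)|+\tfrac12M .
\]
So $M\le10|w(t)|$, and $\int_T|w|\le\ell M\le\varepsilon|w(t)|$.
\end{proof}

\subsection{Solutions are Tame}

From now on we write $F(\xi)$ for $F(p,t,\xi)$. This is an $H$-definable map, and it is $1$-Lipschitz at every point of $\Omega$. Inequalities between germs are understood to hold eventually.

\begin{lemma}\label{lem:picard}
For every $y\in H^n$ there is $\tilde y\in H^n$ with $|x-\tilde y|\le\frac12|x-y|$.
\end{lemma}

\begin{proof}
Put $w=x-y$ and $e=F(y)-y'\in H^n$. Then $|w'-e|=|F(x)-F(y)|\le|w|$. Apply Lemma~\ref{lem:base} with $\varepsilon=\frac12$, inside a window on which $F(y)$ is continuous. On the resulting window, define
\[
\tilde y(i,t)=x_i(a_i)+\int_{a_i}^tF(p_i,s,y(i,s))\,ds .
\]
Since $\tilde y'=F(y)\in H^n$, Lemma~\ref{lem:adjoin}(b) gives $\tilde y\in H^n$. Moreover, $|x-\tilde y|\le\bigl|\int_{a_i}^t|w|\bigr|\le\frac12|w|$.
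\end{proof}

\begin{proposition}\label{prop:inH}
The solution $x$ lies in $H^n$.
\end{proposition}

\begin{proof}
Suppose that $x\notin H^n$.

\smallskip\noindent\emph{Step 1: the accuracies attainable in $H$.} Let
\[
\Delta=\{\delta\in H\mid \delta>0\text{ and }|x-y|\le\delta\text{ for some }y\in H^n\}.
\]
By Lemma~\ref{lem:picard}, $\Delta$ is closed under halving. It is also upward closed, so it is closed under multiplication by positive reals. Call a tuple of germs \emph{negligible} if its norm is at most $\delta$ for every $\delta\in\Delta$. The window may depend on $\delta$. Sums and real multiples of negligible tuples are negligible.

Given $y\in H^n$, take $\tilde y$ from Lemma~\ref{lem:picard} and put $\delta=2|\tilde y-y|\in H$. Then
\[
|x-y|\le\delta\le3|x-y|.
\]
Since $x\ne y$, we have $\delta\neq0$, and so $\delta\in\Delta$. In particular, $\Delta$ is not empty. Also $|x-y|>\delta/4\in\Delta$. Hence
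\begin{equation}\label{eq:nobest}
x-y\text{ is not negligible for any }y\in H^n.
\end{equation}

Call an $H$-definable set $V\subseteq H^n$ \emph{close} if $\dist(x,V)$ is negligible. Call it \emph{far} if $\dist(x,V)\ge\delta$ for some $\delta\in\Delta$. The empty set is far, and no set is both close and far.

Every $H$-definable set is close or far. Indeed, suppose that $V$ is not far, and let $\delta\in\Delta$. Choose $y\in H^n$ with $|x-y|\le\delta/3$. The germ $\dist(y,V)$ lies in the ordered field $H$. It cannot exceed $2\delta/3$, since then $\dist(x,V)\ge\delta/3$. So it is at most $2\delta/3$, and $\dist(x,V)\le\delta$.

A finite union of far sets is far. Therefore, if a close set is covered by finitely many $H$-definable sets, one of them is close.

\smallskip\noindent\emph{Step 2: a close graph of least dimension.}
The set $H^n$ is close. Let $k$ be the least dimension of a close set. By (O5), after a real orthogonal change of coordinates, there is a close set $\Gamma$ that is the graph of a map
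\[
\varphi=\Phi(h,\cdot):H^k\to H^{n-k}.
\]
Here $\Phi$ is definable, $h$ is a tuple from $H$, and $\varphi$ is pointwise $C$-Lipschitz for a real $C$. The change of coordinates affects neither $\Delta$ nor the Lipschitz constant of $F$.

Split $x=(x^1,x^2)$ and $F=(F^1,F^2)$ accordingly, and put
\[
u=x^2-\varphi(x^1).
\]
Since $|u|\le(1+C)\dist(x,\Gamma)$, the tuple $u$ is negligible. If $k=0$, then $\Gamma$ is a point of $H^n$, which contradicts \eqref{eq:nobest}. So $k\ge1$.

\smallskip\noindent\emph{Claim.} Let $z$ be any $k$-tuple of germs such that $z-x^1$ is negligible. Then $z$ eventually avoids every $H$-definable subset of $H^k$ of dimension less than $k$, and $z$ is tame over $H$. In particular, $z\notin H^k$.

\smallskip
Let $A\subseteq H^k$ be $H$-definable of dimension less than $k$. The graph $\Gamma_A$ of $\varphi$ over $A$ also has dimension less than $k$. It is therefore far, by the choice of $k$. Pointwise,
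\[
\dist(x,\Gamma_A)\le|u|+(1+C)|x^1-z|+(1+C)\dist(z,A).
\]
The first two terms on the right are negligible. Hence $\dist(z,A)\ge\delta$ for some $\delta\in\Delta$.

Now let $E\subseteq H^k$ be any $H$-definable set. By (O4), the previous paragraph applies to its boundary and gives some $\delta\in\Delta$. Choose $y=(y^1,y^2)\in H^n$ with $|x-y|\le\delta/4$. Then $|z-y^1|\le\delta/2$. So, at every point of some window, the segment from $z$ to $y^1$ misses the boundary of $E$. At these points, $z\in E$ if and only if $y^1\in E$. The latter condition is eventually constant. Thus $z$ is tame over $H$. Finally, a point of $H^k$ has dimension $0<k$, so $z$ differs from it. This proves the claim.

If $k=n$, the claim shows that $x$ is tame over $H$. Then Lemma~\ref{lem:adjoin}(a) gives $x\in H^n$, a contradiction. So assume $1\le k<n$.

\smallskip\noindent\emph{Step 3: a differential inequality for $u$.}
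Apply (O3) to $\Phi$. By the claim for $z=x^1$, the tuple $(h,x^1)$ eventually stays in one cell $X$. On $X$, the map $\Phi$ agrees with a definable $C^1$ map $\tilde\Phi(b,\xi)$ on an open set. The claim also shows that $x^1$ avoids the boundary of the fibre $X_h$. So, pointwise, $\tilde\Phi(h,\cdot)=\varphi$ near $x^1$. It follows that the matrix $R=\partial_\xi\tilde\Phi(h,x^1)$ has operator norm at most $C$.

By the chain rule, $u$ is eventually $C^1$, and
\[
u'=F^2(x)-R\,F^1(x)-\partial_b\tilde\Phi(h,x^1)\,h'.
\]
Put $\hat x=(x^1,\varphi(x^1))$ and
\[
e=F^2(\hat x)-R\,F^1(\hat x)-\partial_b\tilde\Phi(h,x^1)\,h'.
\]
The tuple $e$ is a definable function of $(p,t,h,h',x^1)$, so it is tame. Since $|x-\hat x|=|u|$, we obtain
\[
|u'-e|\le(1+C)|u|.
\]
Lemma~\ref{lem:base} now gives a window $J$ and points $a_i$ such that, on each $\overline{J_i}$, the tuples $h$ and $u$ are continuous and
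\begin{equation}\label{eq:intu}
\Bigl|\int_{a_i}^t|u|\Bigr|\le|u(i,t)| .
\end{equation}

\smallskip\noindent\emph{Step 4: solving the equation along the graph.}
On each non-empty $\overline{J_i}$, consider the initial value problem
\[
z'=G(t,z),\qquad z(a_i)=x^1(i,a_i),\qquad\text{where } G(t,\xi)=F^1\bigl(p_i,t,\xi,\Phi(h(i,t),\xi)\bigr).
\]
The map $G$ is Borel, because definable maps are Borel and $h$ is continuous. It is $(1+C)$-Lipschitz in $\xi$, and
\[
|G(t,x^1)-(x^1)'|=|F^1(\hat x)-F^1(x)|\le|u|.
\]
In particular, $G$ is bounded on compact sets. By Carath\'eodory's theorem, there is an absolutely continuous solution $z$ on all of $\overline{J_i}$. Almost everywhere,
\[
|(z-x^1)'|\le(1+C)|z-x^1|+|u|.
\]
Gr\"onwall's inequality and \eqref{eq:intu} give $|z-x^1|\le \exp(1+C)\,|u|$ on $J$. So $z-x^1$ is negligible.

By the claim, $z$ is tame over $H$ and $z\notin H^k$. The germ $G(t,z)$ is a definable function of the continuous tame tuple $(p,t,h,z)$, so it is eventually continuous. Therefore $z$ is eventually $C^1$ and satisfies $z'=G(t,z)$ at every point of a window. Lemma~\ref{lem:adjoin}(a) gives $z\in H^k$, a contradiction.
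\end{proof}

By Proposition~\ref{prop:inH}, the tuple $(p,t,x)$ is tame. We saw in Section~\ref{sec:germs} that this is impossible. This completes the proof of Theorem~\ref{th:ode}.

\subsection{Switch Points are Finite in Number}

\begin{theorem}\label{th:switch}
Fix a definable family of games, an integer $r\ge1$, and finitely many definable sets of profiles. There is a number $N$ with the following property. Every game of the family with exit rates at most $\lambda$ and time bound $B$ has optimal strategies $\alpha,\beta$ and points
\[
0=\tau_0<\tau_1<\dots<\tau_K=B,\qquad K\le N(1+\lambda B),
\]
such that $W,\alpha,\beta$ are $C^r$ on each $(\tau_{j-1},\tau_j)$, and membership of $(\alpha_t,\beta_t)$ in each of the given sets is constant there. If the family and the sets are semialgebraic, $C^r$ can be replaced by analytic.
\end{theorem}

\begin{proof}
The map $F(p,t,W)$ from \eqref{eq:minimax} is definable. By (O2), there is a definable choice $\sigma(p,t,W)$ of a saddle profile. Extend both maps by zero outside their domains. By Proposition~\ref{prop:verify}, the strategies $(\alpha_t,\beta_t)=\sigma(p,t,W_t)$ are optimal.

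Use (O3) to partition the space of triples $(p,t,W)$ into cells on which $F$ and $\sigma$ are $C^r$, and on which membership of $\sigma$ in the given sets is constant. Apply Theorem~\ref{th:ode} to \eqref{eq:value} and to each cell, with $L=2\lambda\sqrt n$. This cuts $[0,B]$ into at most $N(1+\lambda B)$ intervals, in the interior of each of which $\gamma(t)=(p,t,W_t)$ stays in one cell.

Let $\pi$ be the coordinate projection that maps this cell diffeomorphically onto an open set, and let $\psi$ be its inverse. Then $\xi=\pi\circ\gamma$ solves
\[
\xi'=\pi\bigl(0,1,F(\psi(\xi))\bigr).
\]
This equation has a $C^r$ right-hand side on an open set. So $\xi$ is $C^r$, and so are $\gamma=\psi\circ\xi$ and $\sigma\circ\gamma$. In the semialgebraic case, the equation and all these maps are analytic.
\end{proof}

The finite concurrent games with given numbers of states and actions form one semialgebraic family, whose parameters are the rates and the time bound. The profiles with given supports form a semialgebraic set. Theorem~\ref{th:games}(1) follows.

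Theorem~\ref{th:switch} also applies to robust CTMDPs whose uncertainty sets are ellipsoids or relative entropy balls. When the action sets are finite, a continuous strategy on an interval is constant. So Miller's theorem holds for all continuous definable time-varying rates.

\subsection{Conditional Decidability}

We prove Theorem~\ref{th:games}(2). Its hypothesis, the decidability of $\RMW$, is the one used in \cite{MSS}. Macintyre and Wilkie are reported to have derived it from Schanuel's conjecture \cite{Macintyre}, although \cite{MSS,COW} note that their proof is unpublished.

The input is a time-homogeneous game with rational $B$, whose action sets and rates are given by formulas over the real field with rational coefficients. A bound on the rates can be computed by quantifier elimination. Write $Q^c$ for the generator of a profile $c$. The map $(c,t)\mapsto e^{Q^ct}$ for $t\in[0,B]$ is definable in $\RMW$. To see this, quantify over a real Jordan form of $Q^c$. There are finitely many block shapes, and the eigenvalues are bounded.

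We extend the enumeration of switch points in \cite{MSS}. Start with $t_0=0$. Suppose we have formulas of $\RMW$ without parameters that define $t_j<B$ and the restriction of $W$ to $[0,t_j]$. Let $T_j$ be the set of $\tau\in(t_j,B]$ such that, for some profile $c$, the curve
\begin{equation}\label{eq:curve}
t\mapsto e^{Q^c(t-t_j)}W_{t_j}
\end{equation}
solves $W'=F(W)$ on $[t_j,\tau]$. This set is definable, so we can decide whether it is empty.

If $T_j$ is empty, we answer Problem~\ref{pr:finite} negatively. This is correct by Proposition~\ref{prop:verify}: piecewise constant optimal strategies would play a fixed saddle profile $c$ just after $t_j$, and there $W'=Q^cW$.

Otherwise, put $t_{j+1}=\sup T_j$. By uniqueness of solutions, each witnessing curve \eqref{eq:curve} equals $W$ just after $t_j$. These curves are analytic, so they all coincide. Hence they equal $W$ on $[t_j,t_{j+1}]$, and we obtain formulas for $t_{j+1}$ and for $W$ on $[0,t_{j+1}]$. We repeat the step if $t_{j+1}<B$.

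Theorem~\ref{th:switch} shows that this loop terminates. Let $\tau_l$ be the first of its points that exceeds $t_j$. The function $W$ is analytic on $(t_j,\tau_l)$, so it agrees with \eqref{eq:curve} on the whole of that interval. Therefore $t_{j+1}\ge\tau_l$, and there are at most $K$ steps. The algorithm does not need to know $K$.

If the loop reaches $B$, we have a formula for $W$ on $[0,B]$. Problem~\ref{pr:reach} is then a single sentence of $\RMW$. For Problem~\ref{pr:finite}, we ask whether every $t\in[0,B)$ has a right neighbourhood, and every $t\in(0,B]$ a left neighbourhood, throughout which some fixed profile is a saddle profile along $W$. This is also a sentence of $\RMW$. It is necessary by Proposition~\ref{prop:verify} and continuity. It is sufficient by the same proposition and compactness of $[0,B]$. This proves Theorem~\ref{th:games}(2).

\section{Lower Bound: Polynomial Differential Equations}\label{sec:lower}

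CTMDPs with finitely many actions simulate all linear differential equations \cite{MSS}. We show that simultaneous moves give all polynomial ones.

\begin{problem}\label{pr:poly}
We are given a polynomial system $x'=P(x)$ with rational coefficients and a rational initial value, and rationals $B,R>0$. We are promised that the solution exists on $[0,B]$ and that $|x|\le R$ there. Decide whether its first coordinate $z$ has a non-tangential zero, that is, changes sign, in $(0,B)$.
\end{problem}

For linear $P$, this is the bounded continuous Skolem problem in the form used in \cite{MSS}. That case is decidable under Schanuel's conjecture \cite{COW,MSS}. We know of no such result for general $P$.

\begin{theorem}\label{th:lower}
From an instance of Problem~\ref{pr:poly}, one can compute a finite concurrent game with rational rates, at most two actions per player at each state, and a state $s^*$ with the following property. The function $z$ has a non-tangential zero in $(0,B)$ if and only if no optimal strategy of Max is constant at $s^*$.
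\end{theorem}

\begin{proof}
We first make the system quadratic, in the standard way. Let $v$ list the monomials in $x$ whose degree in each variable is at most $\max(1,\deg P)$, including $1$. The derivative of each is a rational combination of products of two of them. By polarization, it is a rational combination of squares of linear forms in $v$. Introduce a variable $y_j$ for the integral from $0$ of each term that occurs. Every coordinate of $v$ is then a rational affine function of $y=(y_1,\dots,y_k)$. We obtain
\[
y_j'=c_j\,\ell_j(1,y)^2,\qquad y(0)=0,\qquad z=\zeta(1,y),
\]
with rational numbers $c_j$ and rational linear forms $\ell_j,\zeta$. Using $R$, rescale $c_j$ and $\ell_j$ so that $|\ell_j(1,y)|\le1$ on $[0,B]$.

For $Y=(Y_0,\dots,Y_k)$, consider the symmetric matrix game
\[
M_j(Y)=c_j\begin{pmatrix}-Y_0-2\ell_j(Y)&Y_0\\ Y_0&-Y_0+2\ell_j(Y)\end{pmatrix}.
\]
Let $Y_0=1$ and $\ell=\ell_j(Y)\in[-1,1]$. The mixed action $(\frac{1-\ell}2,\frac{1+\ell}2)$, used by either player, yields $c_j\ell^2$ against both replies. Hence $y_j'=\val M_j(1,y)$.

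As in \cite{MSS}, we represent signed quantities by damped differences of probabilities. Take the $d=k+4$ states $\good,\bad,o,0,1,\dots,k$, where $\good$ and $\bad$ are absorbing. Define linear forms in $W$ by
\[
Y_0=W(0)-W(o)+\frac{W(\good)-W(\bad)}d,\qquad Y_j=W(j)-W(o)\quad(1\le j\le k).
\]
The coefficients of each form sum to zero. We specify the rates at a non-absorbing state $s$ through the linear form $q_s\cdot W$. It consists of the base term $\mu\sum_{s'}(W(s')-W(s))$, summed over these $d$ states, and an extra term:
\begin{itemize}
\item at $o$, the extra term is zero;
\item at $0$, it is $-\mu(W(\good)-W(\bad))$;
\item at $j\ge1$, under the actions $(a,b)$, it is the entry $(a,b)$ of $M_j(Y)$.
\end{itemize}
Add one more state $s^*$, with no incoming transitions and with the same base term. There Min has one action and Max has two, with extra terms $0$ and $\zeta(Y)$. For a large enough rational $\mu$, which is easily computed, all off-diagonal rates are non-negative.

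With $\kappa=d\mu$, equation \eqref{eq:value} gives
\[
Y_0'=-\kappa Y_0,\qquad Y_j'=-\kappa Y_j+\val M_j(Y),\qquad Y(0)=(1/d,0,\dots,0).
\]
The value of a matrix game is Lipschitz and positively homogeneous in its entries. So the unique solution is $Y=e^{-\kappa t}(1,y)/d$.

At $s^*$, the advantage of the second action over the first is therefore $e^{-\kappa t}z(t)/d$. By Proposition~\ref{prop:verify}, some optimal strategy is constant at $s^*$ if and only if $z$ does not take both signs in $(0,B)$. Since $z$ is analytic, it takes both signs exactly when it has a non-tangential zero.
\end{proof}

This proves Theorem~\ref{th:games}(3).

\section{Appendix: The Hypotheses are Needed}

\noindent\textbf{Lipschitz continuity.}
For rational $\theta\in(0,1)$, consider $x'=(\mathrm i-1)\,x\,|x|^{-\theta}$ on $\mathbb C=\R^2$, with value zero at the origin. This field is semialgebraic and H\"older continuous with exponent $1-\theta$. The solution with $x(0)=1$ satisfies $|x|^\theta=1-\theta t$ and $(\arg x)'=1/(1-\theta t)$. It crosses the real axis infinitely often before time $1/\theta$. So no H\"older exponent below $1$ suffices in Theorem~\ref{th:ode}.

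\medskip\noindent\textbf{Definability.}
Let state $2$ jump to $\good$ at rate $1$, so that $v:=W_t(2)=1-e^{-t}$. At state $1$, let the action $a\in[0,1]$ have rates $2a$, $1-a^2$, and $(1-a)^2$ to state $2$, to $\good$, and to an absorbing state $\bad$. Then
\[
q_1(a)\cdot W_t=1+v^2-(a-v)^2-2W_t(1).
\]
The optimal action is the available one nearest to $v$. For the compact action set $\{0\}\cup\{1/j\mid j\ge1\}$, every optimal policy uses infinitely many actions. So compactness alone does not suffice in Theorem~\ref{th:switch}.

\medskip\noindent\textbf{The factor $\lambda B$.}
Apply the construction of Section~\ref{sec:lower} to the harmonic oscillator with $z=\sin t$. The solution is bounded for all time, so the rates do not depend on $B$. Optimal play at $s^*$ switches at every multiple of $\pi$ in $(0,B)$. So the linear dependence on $\lambda B$ cannot be improved.

\end{document}
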